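Claude

*Autonomous unpublished manuscript*

*Statistics*

# Turán constants and the exact minimax risk of nonparametric regression in continuous time

*Constantes de Turán et risque minimax exact de la régression non paramétrique en temps continu*

**Abstract.** A regression function with bounded second derivative is estimated at a point from a stationary, geometrically strongly mixing path of length $T$, the noise being centred given the whole design. Shen and Sun obtained the rate $T^{-4/5}$ when a noise-weighted bivariate density is bounded in $L^p$, $p>2$, outside a set $\Omega$ of lags of finite measure. Their variance bound is proportional to this measure. For $\Omega$ containing a neighbourhood of $0$, we show that the sharp factor is the Turán constant of $\Omega$, which is at most half the measure, and that it determines the exact asymptotic minimax risk among all estimators. If the $L^p$ bound is placed on the design alone, a clique number replaces the Turán constant. For sets of any measure whose gaps have lengths bounded below, we find the order of the minimax risk: it is $T^{-4/5}$ exactly when the corresponding constant is finite. With the noise-weighted bound and $1\le p\le2$, the order is $(\log T/T)^{4/5}$.

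**Résumé.** Pour un processus stationnaire géométriquement mélangeant, soumis à une borne $L^p$, $p>2$, hors d'un voisinage de $0$ de mesure finie dans l'ensemble des décalages, nous déterminons le risque minimax asymptotique exact de la régression en un point. Selon l'hypothèse, il dépend de la constante de Turán ou du nombre de clique de ce voisinage.

## Version française abrégée

La variance de l'estimateur (1) est majorée dans [15] à l'aide de la mesure de l'ensemble $\Omega$ des décalages non contrôlés. Les Théorèmes 1 et 2 remplacent cette mesure, supposée finie, par la valeur d'un problème extrémal et établissent les minorations correspondantes. Le Théorème 3 donne une condition nécessaire et suffisante pour la vitesse $T^{-4/5}$ lorsque les lacunes de $\Omega$ sont de longueur minorée. Le Théorème 4 montre que la condition $p>2$ est indispensable. Des exemples arithmétiques terminent la Note.

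## 1. Regression with exceptional lags: Notations and assumptions

Let $Y_t=m(X_t)+\varepsilon_t$, where the real processes $X$ and $Y$ are observed on $[0,T]$. At a fixed point $x$, Shen and Sun [15] use the local linear estimator

$$\widehat m(x)=\frac{\int_0^T w_tY_t\,dt}{\int_0^T w_t\,dt+T^{-2}},\qquad w_t=K\Big(\frac{x-X_t}{h}\Big)\big[s_2-(x-X_t)s_1\big],\tag{1}$$

where $s_l=\int_0^TK((x-X_t)/h)(x-X_t)^l\,dt$. The kernel $K$ is a bounded symmetric density with finite moments of all orders, and we put $\mu_2=\int v^2K(v)\,dv$.

For independent data, the minimax efficiency of local linear smoothing is due to Fan [7]. In continuous time, Bosq [3] controls the bivariate densities outside a set $\Gamma$ of pairs of times with
$$\ell_\Gamma=\limsup_{T\to\infty} T^{-1}|\Gamma\cap[0,T]^2|<\infty,$$
and proves that the resulting rate is minimax for density estimation. For kernel regression, see Cheze-Payaud [4] and Blanke and Bosq [1]. Theorem 1 of [15] bounds the variance of (1) by a multiple of $\ell_\Gamma/(Th)$. We determine how far this theorem can be improved. To our knowledge, neither the sharp constant nor a necessary and sufficient condition on $\Gamma$ was known.

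Fix a bounded density $f$, continuous and positive at $x$. Fix also $B,\sigma,\delta,\Delta>0$, $\rho\in(0,1)$, $c>1/4$ and $p\in[1,\infty]$, with $\Delta>f(x)^2$ if $p=\infty$. Let $M$ be at least the $L^{2+\delta}$ norm of an $N(0,\sigma^2)$ variable.

**Assumption H.**

1. The function $m$ is twice differentiable, $\sup|m''|\le B$ and $|m(x)|\le B$.
2. The process $(X_t,Y_t)$ is measurable and strictly stationary, with strong mixing coefficients $\alpha(u)\le c\rho^u$.
3. The density of $X_0$ is $f$.
4. With $\mathcal B=\sigma(X_t,t\in\mathbb R)$, we have $E[\varepsilon_0|\mathcal B]=0$, $E[|\varepsilon_0|^{2+\delta}|\mathcal B]\le M^{2+\delta}$ and $E[\varepsilon_0^2|X_0]\le\sigma^2$.

Throughout, $\Omega\subset\mathbb R$ is a symmetric Lebesgue measurable set containing a neighbourhood of $0$. When $(X_0,X_u)$ has a density $f_u$, put

$$g_u=f_u-f\otimes f,\qquad G_u^*(y,z)=f_u(y,z)\,E[\varepsilon_0\varepsilon_u\mid X_0=y,X_u=z].$$

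**Assumption $A^*(\Omega,p)$.** For almost every $u\notin\Omega$, the vector $(X_0,\varepsilon_0,X_u,\varepsilon_u)$ has a density and $\|G_u^*\|_p\le\Delta$.

**Assumption $A(\Omega,p)$.** For almost every $u\notin\Omega$, the density $f_u$ exists and $\|g_u\|_p\le\Delta$.

These are the assumptions $A^*(\Gamma,p)$ and $A(\Gamma,p)$ of [15], written in terms of lags. Indeed, by stationarity, the only uncontrolled lags are those $u$ for which both lines $t-s=\pm u$ lie in $\Gamma$, and they form a set of measure at most $\ell_\Gamma$. Conversely, $\Gamma=\{(s,t):t-s\in\Omega\}$ has $\ell_\Gamma=|\Omega|$.

Let $\mathcal P^*$ be the class of laws satisfying H and $A^*(\Omega,p)$, and $\mathcal P$ the class satisfying H and $A(\Omega,p)$. The minimax risk over a class $\mathcal Q$ is

$$\mathcal R_T(\mathcal Q)=\inf_{\widetilde m}\sup_{\mathcal Q}E\big(\widetilde m-m(x)\big)^2,$$

where $\widetilde m$ ranges over all estimators.

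Call a real function $r$ *admissible* if it is continuous, positive definite and compactly supported, with $r(0)=1$ and $r=0$ almost everywhere outside $\Omega$. For a bounded measurable set $J$, let $\operatorname{bad}(J)$ be the area of $\{(s,t)\in J^2:t-s\notin\Omega\}$. Call $J$ a *clique* if $\operatorname{bad}(J)=0$. Define

$$\tau=\sup\Big\{\int r:\ r\text{ admissible}\Big\},\qquad \omega=\sup\{|J|:\ J\text{ a clique}\}.$$

We write $\tau_L$ and $\omega_L$ for these suprema restricted to $\operatorname{supp}r\subset[-L,L]$ and to $J\subset[0,L]$.

The number $\tau$ is an almost everywhere version of the *Turán constant* of $\Omega$. We have

$$0<\omega\le\tau\le|\Omega|/2.\tag{2}$$

These inequalities are essentially known. For the middle one see Matolcsi and Ruzsa [14]. The last is due to Boas and Kac [2] for intervals and to Kolountzakis and Révész [12] for open sets. Lemma 1 checks them in our setting.

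From now on, $(\mathcal Q,\theta,\theta_L)$ stands for either $(\mathcal P^*,\tau,\tau_L)$ or $(\mathcal P,\omega,\omega_L)$.

## 2. Exact constants at the optimal rate of convergence

We begin with the maximal risk of the estimator (1).

**Theorem 1.** *Suppose $p>2$ and $|\Omega|<\infty$. If $h=dT^{-\beta}$ with $d>0$ and $0<\beta<1/2$, then*

$$\sup_{\mathcal Q}E\big(\widehat m(x)-m(x)\big)^2\sim\frac{B^2\mu_2^2}{4}h^4+\theta\,\frac{\sigma^2\|K\|_2^2}{f(x)\,Th}.\tag{3}$$

**Remark 1.** The bound in [15] corresponds to (3) with $\ell_\Gamma$ in place of $\tau$. By (2), its variance term is always too large by a factor of at least $2$. Section 5 shows that this factor can be arbitrarily large.

The same number $\theta$ governs all estimators. Let $\mathcal G$ be the set of functions on $\mathbb R$ with a $1$-Lipschitz derivative. Let $C_\star\in(0,\infty)$ be the minimax quadratic risk for estimating $\gamma(0)$, $\gamma\in\mathcal G$, in the white noise model

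$$d\mathbb Y(v)=\gamma(v)\,dv+d\mathbb W(v),\qquad v\in\mathbb R.\tag{4}$$

This is an absolute constant, of the kind produced by the renormalization argument of Donoho and Low [5].

**Theorem 2.** *Suppose $p>2$ and $|\Omega|<\infty$. Then*

$$\lim_{T\to\infty}T^{4/5}\,\mathcal R_T(\mathcal Q)=C_\star\,B^{2/5}\Big(\frac{\sigma^2\theta}{f(x)}\Big)^{4/5}.$$

**Remark 2.** The effective sample size is thus $T/\tau$ under $A^*$ and $T/\omega$ under $A$. If $\Omega^c$ is the closure of its interior, the processes in our lower bounds satisfy the assumptions at *every* $u\notin\Omega$, so the words "almost every" play no role.

## 3. Conditions for the optimal rate of convergence

The condition $\ell_\Gamma<\infty$ is not necessary. We replace it by a restriction on the gaps of $\Omega$.

**Assumption S.** For some $\eta_0>0$, every connected component of $\Omega^c$ is a closed interval of length at least $\eta_0$.

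**Theorem 3.** *Suppose that $p>2$ and that Assumption S holds. Then*

$$\mathcal R_T(\mathcal Q)\asymp\big(\theta_{\log T}/T\big)^{4/5}.$$

*The estimator (1) attains this order if $K$ has compact support and $h=(\theta_{\log T}/T)^{1/5}$. In particular, the rate $T^{-4/5}$ is attainable over $\mathcal P^*$ if and only if $\tau<\infty$, and over $\mathcal P$ if and only if $\omega<\infty$.*

The condition $p>2$ cannot be weakened, even when $\Omega$ is a short interval.

**Theorem 4.** *If $1\le p\le2$, then $\mathcal R_T(\mathcal P^*)\asymp(\log T/T)^{4/5}$ for every $\Omega$.*

## 4. Proofs

Constants $C$ and terms $o(\cdot)$ are uniform over $\mathcal Q$. Fix $a\in(0,1]$ with $(-a,a)\subset\Omega$ and $c\rho^a\ge1/4$. The function $\Lambda_\eta(u)=(1-|u|/\eta)_+^2$ has Fourier transform

$$\mathcal F\Lambda_\eta(\lambda)=\frac{4(\eta\lambda-\sin\eta\lambda)}{\eta^2\lambda^3}\ge\frac{\eta}{C(1+\eta^2\lambda^2)}.\tag{5}$$

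We use three standard mixing inequalities; see [3,6].

- **(M1)** For variables separated by a time gap $u$, $|\operatorname{Cov}(\xi,\xi')|\le8\alpha(u)^{\delta/(2+\delta)}\|\xi\|_{2+\delta}\|\xi'\|_{2+\delta}$.
- **(M2)** For a centred stationary geometrically mixing sequence and $q\ge2$, $\|\sum_1^n\xi_i\|_q\le C\sqrt n\,\|\xi_1\|_{q+1}$. Here $C$ depends only on $q$ and the mixing bound.
- **(M3)** For $n$ complex variables of modulus at most $1$, separated by successive gaps $u$, $|E\prod\xi_i-\prod E\xi_i|\le16n\alpha(u)$.

### 4.1. The two extremal constants

**Lemma 1.** *The inequalities (2) hold. For $L\ge1$ and integers $n\ge1$, we have $a\le\theta_L\le2L$ and $\theta_{nL}\le3n\theta_L$.*

*Proof.* The interval $(0,a)$ is a clique. A clique $J$ of positive measure gives the admissible function $|J\cap(J-u)|/|J|$, whose integral is $|J|$. Hence $a\le\omega_L\le\tau_L\le2L$.

Let $r$ be admissible and let $\zeta$ be a stationary process with covariance $r$. The set $O=\{u>0:r(u)\ne0\}$ is bounded and has measure at most $|\Omega|/2$. Put $k(\eta)=\#\{n\ge1:n\eta\in O\}$. Colour the positive integers greedily with $k(\eta)+1$ colours, so that the variables $\zeta(n\eta)$ of any one colour are uncorrelated. The Cauchy–Schwarz inequality gives $\operatorname{Var}\sum_1^N\zeta(n\eta)\le(k(\eta)+1)N$. Letting $N\to\infty$, we get
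$$\sum_{n\in\mathbb Z}r(n\eta)\le k(\eta)+1.$$
By dominated convergence,

$$\frac1y\int_y^{2y}\eta k(\eta)\,d\eta=\int_O\frac uy\sum_{u/(2y)\le n\le u/y}n^{-2}\,du\longrightarrow|O|\qquad(y\to0).$$

Thus $\liminf_{\eta\to0}\eta k(\eta)\le|O|$. Passing to the limit in the Riemann sums gives $\int r\le|\Omega|/2$.

Cutting a clique into $n$ pieces gives $\omega_{nL}\le n\omega_L$. Now suppose $\operatorname{supp}r\subset[-nL,nL]$. Since $r(u)(1-|u|/L)_+$ is admissible, $\operatorname{Var}\int_0^L\zeta\le L\tau_L$. Hence $\operatorname{Var}\int_0^{nL}\zeta\le n^2L\tau_L$. Integrals over non-adjacent blocks of length $nL$ are uncorrelated, so $nL\int r\le3n^2L\tau_L$. ∎

Theorem 3 requires the following stability property.

**Lemma 2.** *Suppose that Assumption S holds, and let $\kappa>0$. There is $C$ such that, for all large $L$:*

*(a) if $r$ is real, continuous, positive definite and supported in $[-L,L]$, with $r(0)\le1$ and $|r|\le e^{-\kappa L}$ almost everywhere on $\Omega^c$, then $\int r\le C\tau_L$;*

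*(b) every measurable $J\subset[0,L]$ satisfies $|J|\le\omega_L+1+CL^2\operatorname{bad}(J)$.*

*Proof.* (a) Take a smooth even density $k$ supported in $[-1,1]$, with $\mathcal Fk\ge0$. Put $k_\eta=\eta^{-1}k(\cdot/\eta)$ and $r_\eta=r*k_\eta$. If $\mu$ is the spectral measure of $r$, then

$$\eta^2\|r_\eta''\|_\infty\le\int(\eta\lambda)^2\,\mathcal Fk(\eta\lambda)\,\mu(d\lambda).$$

The sum of the right side over all dyadic $\eta$ is bounded by a constant. So some $\eta\in[e^{-\kappa L/2},e^{-\kappa L/4}]$ satisfies $\eta^2\|r_\eta''\|_\infty\le C/L$. Fix this $\eta$.

On the set $F=\{u:[u-\eta,u+\eta]\subset\Omega^c\}$ we have $|r_\eta^{(j)}|\le Ce^{-\kappa L}\eta^{-j}$ for $j\le2$. The function $\chi=1_{\Omega^c+[-\eta,\eta]}*k_\eta$ equals $1$ on $\Omega^c$, and $|\chi^{(j)}|\le C\eta^{-j}$. By Assumption S, its support lies within $3\eta$ of $F$. Taylor's formula therefore gives $|r_\eta^{(j)}|\le CL^{-1}\eta^{-j}$ on $\operatorname{supp}\chi$, for $j\le2$.

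Again by S, the part of $\operatorname{supp}\chi\setminus F$ in $[-L-1,L+1]$ has measure at most $CL\eta$. Hence

$$\|\chi r_\eta\|_1+\eta^2\|(\chi r_\eta)''\|_1\le CLe^{-\kappa L}+C\eta\le C\eta.$$

By (5), $|\mathcal F(\chi r_\eta)|\le C'\mathcal F\Lambda_\eta$ for a constant $C'$. The function $\widetilde r=(1-\chi)r_\eta+C'\Lambda_\eta$ then satisfies $\mathcal F\widetilde r\ge\mathcal Fr_\eta\ge0$. It vanishes outside $\Omega\cap[-L-1,L+1]$, and $\widetilde r(0)\le1+C'$. By Lemma 1,

$$\int r=\int r_\eta\le\int\widetilde r\le(1+C')\tau_{L+1}\le C\tau_L.$$

(b) Divide $[0,L]$ into $n\le CL$ cells of length at most $\eta_0/4$, and let $y>\operatorname{bad}(J)^{1/2}$. Discard the cells in which $J$ has measure at most $2y$. In each other cell, remove the leftmost and the rightmost parts of $J$ of measure $y$.

Suppose that two remaining points $s,t$ have $u=t-s\notin\Omega$. Then $\Omega^c$ contains $[u,u+\eta_0/2]$ or $[u-\eta_0/2,u]$. In the first case, pair the left part removed from the cell of $s$ with the right part removed from the cell of $t$. All these pairs have their difference in $\Omega^c$, so $\operatorname{bad}(J)\ge y^2$, a contradiction. The second case is symmetric.

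The remainder is therefore a clique. It follows that $|J|\le\omega_L+2n\operatorname{bad}(J)^{1/2}\le\omega_L+1+n^2\operatorname{bad}(J)$. ∎

### 4.2. Upper bounds for the local linear estimator

Let $T^{-\beta_1}\le h\le T^{-\beta_0}$, with fixed $0<\beta_0<\beta_1<1/2$. Put $V_t=(X_t-x)/h$ and $s_T^2=\sigma^2/(Thf(x))$. For $\varphi\in\Phi=\bigcap_{1\le q<\infty}L^q(\mathbb R)$, define

$$S(\varphi)=\frac{\int_0^T\varphi(V_t)\,dt}{Thf(x)},\qquad N(\varphi)=\frac{\int_0^T\varphi(V_t)\varepsilon_t\,dt}{Thf(x)},\qquad Z_t=\frac{\varphi(V_t)\varepsilon_t}{\sigma\sqrt{hf(x)}}.$$

The process $Z$ is centred, measurable and stationary, so its covariance $r_h$ is continuous. Put

$$\mathcal V(t)=\frac1tE\Big(\int_0^tZ_u\,du\Big)^2=\int r_h(u)\,(1-|u|/t)_+\,du.$$

Then $EN(\varphi)^2=s_T^2\mathcal V(T)$.

**Lemma 3.** *Fix $\varphi\in\Phi$.*

*(a) In all cases, $\mathcal V(T)\le C\log T$.*

*(b) If $p>2$ and $|\Omega|<\infty$, then $\int|r_h|\le C$. Moreover, whenever $t_T\to\infty$,*
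$$\mathcal V(t_T)=\int r_h+o(1)\le\theta\|\varphi\|_2^2+o(1).$$

*(c) If $p>2$, Assumption S holds, and $\varphi$ is bounded with compact support, then $\mathcal V(T)\le C\theta_{\log T}$.*

*Proof.* Assumption H gives $r_h(0)\le\|\varphi\|_2^2+o(1)$, and (M1) gives $|r_h(u)|\le Ch^{-1}\rho^{|u|\delta/(2+\delta)}$. So $\int_{|u|>C_0\log T}|r_h|=o(1)$ for a suitable $C_0$. This proves (a).

Let $p>2$. Hölder's inequality gives

$$|r_h(u)|\le Ch^{1-2/p}\quad\text{for almost every }u\notin\Omega.\tag{6}$$

Over $\mathcal P$ we have used $|E[\varepsilon_0\varepsilon_u|\mathcal B]|\le M^2$ and $\|f_u\|_p\le C$. It follows that $\int_{\Omega^c}|r_h|=o(1)$.

One more estimate is needed over $\mathcal P$. Let $\varphi$ be bounded with compact support, and let $J=\{t\in[0,L]:V_t\in\operatorname{supp}\varphi\}$. Then $E\operatorname{bad}(J)\le CL^2h^{2-2/p}$ and $E[Z_t^2|\mathcal B]\le C/h$. Also $(\int_0^LZ)^2\le|J|\int_0^LZ^2$. Consequently, if $|J'|\le k_1+k_2\operatorname{bad}(J')$ for all measurable $J'\subset[0,L]$, then

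$$\mathcal V(L)\le k_1r_h(0)+Ck_2L^2h^{1-2/p}.\tag{7}$$

(b) We have $\int|r_h|\le|\Omega|r_h(0)+o(1)$ and, uniformly in $L$,

$$\Big|\int r_h-\mathcal V(L)\Big|\le C\int_\Omega\min(1,|u|/L)\,du+o(1).$$

The last integral tends to $0$ as $L\to\infty$. It thus suffices to prove $\limsup\mathcal V(L)\le\theta\|\varphi\|_2^2$ for fixed $L$, along any sequence of laws.

Over $\mathcal P^*$, extract a weak* limit $r$ of $r_h$ in $L^\infty$. It is of positive type, so it has a continuous positive definite version. This version vanishes almost everywhere outside $\Omega$, and $r(0)\le\|\varphi\|_2^2$. Hence $\mathcal V(L)\to\int r(u)(1-|u|/L)_+du\le\tau\|\varphi\|_2^2$.

Over $\mathcal P$, the quantity $\mathcal V(L)^{1/2}$ is a seminorm in $\varphi$, bounded by $C\sqrt L\|\varphi\|_2$. We may therefore assume that $\varphi$ is bounded with compact support. For each $\kappa>0$, the hypothesis of (7) holds with $k_1=\omega+\kappa$ and some $k_2$. Otherwise there would be sets $J_n\subset[0,L]$ with $|J_n|>\omega+\kappa$ and $\operatorname{bad}(J_n)\to0$. Along a subsequence, $1_{J_n}\to\psi$ weak*, with $0\le\psi\le1$, and then $1_{J_n}\otimes1_{J_n}\to\psi\otimes\psi$ weak*. The set $\{\psi>0\}$ would be a clique of measure at least $\omega+\kappa$, which is impossible. Now (7) proves (b).

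(c) Cut $[0,T]$ into equal blocks of length $L\in[C_0\log T,2C_0\log T]$. Then $\mathcal V(T)\le3\mathcal V(L)+o(1)$. Over $\mathcal P^*$, (6) allows us to apply Lemma 2(a) to a constant multiple of $r_h(u)(1-|u|/L)_+$. Over $\mathcal P$, combine Lemma 2(b) with (7). In both cases $\mathcal V(L)\le C\theta_L$, and $\theta_L\le C\theta_{\log T}$ by Lemma 1. ∎

Write $m(x+hv)=m(x)+hvm'(x)+Bh^2\gamma_T(v)$. Then $\gamma_T\in\mathcal G$ and $|\gamma_T(v)|\le v^2/2$.

**Lemma 4.** *We have*

$$\widehat m(x)-m(x)=Bh^2\int K\gamma_T+N(K)+\mathrm{rem},$$

*where $\|\mathrm{rem}\|_2=o\big(h^2+s_T+\|N(K)\|_2+\|N(vK)\|_2\big)$.*

*Proof.* Uniformly over functions $\varphi$ dominated by a fixed element of $\Phi$, we have for every $q\ge2$

$$ES(\varphi)=\int\varphi+o(1),\qquad\|S(\varphi)-ES(\varphi)\|_q\le C_q(Th^2)^{-1/2}.\tag{8}$$

The second bound is (M2), applied to integrals over equal blocks of length between $1$ and $2$.

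Put $S_j=S(v^jK)$, $D_j=Bh^2S(v^jK\gamma_T)+N(v^jK)$ and $\iota=(Th)^{-4}f(x)^{-2}$. From (1),

$$\widehat m(x)-m(x)=\frac{S_2D_0-S_1D_1-\iota\,m(x)}{S_0S_2-S_1^2+\iota}.$$

By (8), the event $\max_{j\le2}|S_j-ES_j|\le1/\log T$ fails with probability $O(T^{-k})$ for every $k$. The denominator is at least $\iota$, so the $L^{2+\delta/2}$ norms of the ratio and of $D_0$ are bounded by a power of $T$. By Hölder's inequality, the exceptional event is negligible. Outside it, $(S_0,S_1,S_2)\to(1,0,\mu_2)$ uniformly. We conclude by (8) for $K\gamma_T$ and $vK\gamma_T$, and by $\iota=o(s_T)$. ∎

Since $EN(K)=0$ and $|\int K\gamma_T|\le\mu_2/2$, Lemmas 3 and 4 prove the upper bounds in Theorems 1, 3 and 4. For the last one, take $h=(\log T/T)^{1/5}$.

### 4.3. The white noise model

Write $\mathbb Y(\varphi)=\int\varphi\,d\mathbb Y$ and $K_0=\frac121_{[-1,1]}$. A *contrast* is a bounded, compactly supported function orthogonal to all affine functions. The first part of the next proof is the classical invariance argument of Girshick and Savage [9].

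**Lemma 5.** *Let $\kappa>0$.*

*(a) There are contrasts $\varphi_1,\dots,\varphi_k$ and a bounded continuous function $\psi$ such that*
$$\mathbb Y(K_0)+\psi\big(\mathbb Y(\varphi_1),\dots,\mathbb Y(\varphi_k)\big)\tag{9}$$
*has maximal risk at most $C_\star+\kappa$ over $\mathcal G$.*

*(b) Some prior on finitely many smooth, compactly supported elements of $\mathcal G$ has Bayes risk at least $C_\star-\kappa$.*

*Proof.* The sets $\mathcal G_R=\{\gamma\in\mathcal G:|\gamma(0)|,|\gamma'(0)|\le R\}$ are compact for locally uniform convergence. Let $C_1\ge C_\star$ be the infimum of the maximal risks of the estimators (9). These estimators form a convex set. Their risks are continuous in $\gamma$ and unchanged when an affine function is added to $\gamma$.

The Bayes risk is convex in the estimator, and affine and continuous on the compact set of priors on $\mathcal G_0$. By the minimax theorem [8], infimum and maximum may be exchanged. We obtain a prior on $\mathcal G_0$ under which

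$$E\operatorname{Var}(e_0\mid\mathcal I)=C_1.$$

Here $e=(e_0,e_1)=(\mathbb Y(K_0),\mathbb Y(3vK_0))$, and $\mathcal I$ is generated by the observations of all contrasts.

Add to $\gamma$ an independent affine function $y_0+y_1v$, with $y$ uniform on $[-R,R]^2$. The data are now equivalent to $(y+e,\mathcal I)$, and the target is $y_0$. In the Bayes risk of any estimator, substitute $z=y+e$ and keep only the region $|e|_\infty\le n$, $|z|_\infty\le R-n$. This gives the lower bound

$$(1-n/R)^2\inf_{\Psi}E\big[(e_0-\Psi)^2;\ |e|_\infty\le n\big],$$

where $\Psi$ is $\mathcal I$-measurable. As $n\to\infty$, the minimizer converges almost surely to $E[e_0|\mathcal I]$. By Fatou's lemma, the infimum tends to $C_1$. Hence $C_1=C_\star$, which proves (a), and the minimax risk over $\mathcal G_R$ tends to $C_\star$ as $R\to\infty$.

For (b), fix $R$ and a small $\eta>0$. Take a smooth compactly supported $\chi$ with $0\le\chi\le1-\eta$, equal to $1-\eta$ on $[-1,1]$, and with $\sup(|v\chi'|+v^2|\chi''|)$ small. A slowly decreasing function of $\log|v|$ will do. For $\gamma\in\mathcal G_R$ and $|v|\ge1$, we have $|\gamma'(v)|\le(R+1)|v|$ and $|\gamma(v)|\le(2R+1)v^2$. So $\chi\mathcal G_R\subset\mathcal G$ if that supremum is small enough.

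From an observation with signal $\gamma$ and an independent white noise $\mathbb W'$, one can form $\chi\,d\mathbb Y+(1-\chi^2)^{1/2}d\mathbb W'$. This is an observation with signal $\chi\gamma$. The minimax risk over $\chi\mathcal G_R$ is therefore at least $(1-\eta)^2$ times that over $\mathcal G_R$.

The functions in $\chi\mathcal G_R$ have a common compact support. By compactness and mollification, they are uniformly approximated by a finite set of smooth, compactly supported elements of $\mathcal G$. The corresponding laws are close in total variation, and estimators may be taken bounded. So the minimax risk decreases by an arbitrarily small amount on passing to this finite set. A least favourable prior on it proves (b). ∎

### 4.4. Least favourable processes and lower bounds

The design will visit a small window around $x$ only during rare episodes, each of which is worth a single observation.

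**Patterns.** A pattern consists of a set $J\subset[0,L]$, with $L\ge1$ and $|J|\ge a/2$, and a centred Gaussian process on $[0,L]$ with unit variance, of the form

$$\zeta(s)=b\,\zeta^\circ+\zeta'(s).$$

Here $b>0$, and $\zeta^\circ$ is standard normal and independent of $\zeta'$. The *strength* of the pattern is $\theta'=b^2|J|$. We use two types.

*Type I, for $\mathcal P$.* The set $J$ is a clique, $b=1$ and $\zeta'=0$.

*Type II, for $\mathcal P^*$.* Here $J=[0,L]$, and $\zeta$ has covariance $r=(1-\kappa)r_0+\kappa\Lambda_a$, where $0<\kappa<1$ and $r_0$ is admissible with support in $[-\ell,\ell]$, $\ell\ge1$. The periodization of $r$ with period $L+\ell$ agrees with $r$ on $[-L,L]$ and has nonnegative Fourier coefficients. Separating the constant coefficient gives the required decomposition, with $b^2=(L+\ell)^{-1}\int r$.

If $\theta<\infty$, there are patterns of the appropriate type with strength arbitrarily close to $\theta$. For every $L\ge1$, there are also patterns with $\theta_L/8\le\theta'\le L$. For type II, take $\ell=L$, $\kappa=1/2$ and $\int r_0\ge\tau_L/2$.

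**Construction.** Let $W$ be a small interval centred at $x$, and let $P_W=\int_Wf$. Let $f_{\rm in}$ and $f_{\rm out}$ be the normalized restrictions of $f$ to $W$ and $W^c$. The quantile function $Q$ of $f_{\rm in}$ is Lipschitz.

Take two independent stationary Gaussian processes with covariance $\Lambda_a$. Transform them pointwise into $X^{\rm out}$, with marginal density $f_{\rm out}$, and $\varepsilon^{\rm out}$, with marginal law $N(0,\sigma^2)$.

Take an independent Poisson process $(t_i)$ of rate $\nu$. Give each point independent marks $U_i,U_i',\zeta_i$, where $U_i,U_i'$ are uniform on $[0,2]$ and $\zeta_i$ is a copy of $\zeta$. Retain the points with no other point within distance $L$ (Matérn's hard-core thinning). The *episodes* are the disjoint sets $t_i+J$ for retained $t_i$. When $LP_W/|J|$ is small, we can choose $\nu$ so that

$$\nu e^{-2L\nu}|J|=P_W,\qquad \nu\sim P_W/|J|\quad\text{as }LP_W/|J|\to0.$$

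Outside the episodes put $(X,\varepsilon)=(X^{\rm out},\varepsilon^{\rm out})$. On an episode put

$$X_{t_i+s}=Q\big(\operatorname{dist}(U_i+\eta sU_i',\,2\mathbb Z)\big),\qquad\varepsilon_{t_i+s}=\sigma\zeta_i(s),\qquad s\in J.$$

We take $\eta=0$ for type I. For type II we take $\eta>0$, only to ensure that bivariate densities exist.

**Verification of the assumptions.** The process is stationary. A given time lies in an episode with probability $P_W$, so $X_0$ has density $f$. Given the design and the Poisson times, $\varepsilon_t$ is $N(0,\sigma^2)$. This gives H(3) and H(4).

For $u<a$ we have $\alpha(u)\le1/4\le c\rho^u$. The state at time $t$ involves only Poisson points in $[t-2L,t+L]$, so $\alpha(u)=0$ for $u\ge3L$. For $a\le u<3L$, deleting all Poisson points in $[-2L,L]$ makes the past before $0$ independent of the future after $u$. This deletion changes the process with probability at most $3L\nu$, so $\alpha(u)\le9L\nu$.

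Thus H(2) holds as soon as $9L\nu\le c\rho^{3L}$. This is true for a fixed pattern and small $W$. It is also true, for large $T$, when

$$|W|\le T^{-1/6},\qquad L\le L_T:=\frac{\log T}{24\log(1/\rho)}.\tag{10}$$

For type I and almost every $u\notin\Omega$, we have $|J\cap(J-u)|=0$. The times $0$ and $u$ are then almost surely not in the same episode. If $I_t$ indicates that $t$ lies in an episode, conditional independence given the Poisson times yields

$$g_u=\operatorname{Cov}(I_0,I_u)\,(f_{\rm in}-f_{\rm out})^{\otimes2}.$$

Since $EI_0I_u\le(\nu|J|)^2\le2P_W^2$, we get $\|g_u\|_p\le\|f1_W-P_Wf_{\rm out}\|_p^2$. As $W$ shrinks, this tends to $0$ if $p<\infty$ and to $f(x)^2$ if $p=\infty$. So $A(\Omega,p)$ holds.

For type II, let $|u|\ge a$ and $r(u)=0$, as is the case for almost every $u\notin\Omega$. Because $\eta>0$, the pair $(X_0,X_u)$ has a density. Given the design, $\varepsilon_0$ and $\varepsilon_u$ are independent $N(0,\sigma^2)$ variables. So $A^*(\Omega,p)$ holds, with $G_u^*=0$.

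The functions $r$ and $u\mapsto|J\cap(J-u)|$ are continuous, which justifies the last sentence of Remark 2.

**Lower bound in Theorem 1.** Fix a pattern and a small $W$, and take $m(y)=B(y-x)^2/2$. The bias term in Lemma 4 equals $Bh^2\mu_2/2$. Keeping only the variance due to the independent variables $\zeta_i^\circ$, for retained $t_i\in[0,T-L]$, gives

$$EN(K)^2\ge\frac{\sigma^2b^2}{(Thf(x))^2}\,E\sum_i\Big(\int_JK(V_{t_i+s})\,ds\Big)^2.$$

For $\eta=0$, the expectation on the right equals

$$(T-L)\,|J|\int_WK^2\Big(\frac{y-x}h\Big)f(y)\,dy\sim Th|J|f(x)\|K\|_2^2.$$

For fixed $T$, it is continuous at $\eta=0$, by continuity of translations in $L^2(\mathbb R/2\mathbb Z)$. Taking $\eta=\eta_T$ small enough in type II, we obtain $EN(K)^2\ge(1+o(1))\theta's_T^2\|K\|_2^2$ for both types. Apply Lemma 4 and let $\theta'\to\theta$. This completes the proof of Theorem 1. ∎

**Lower bounds in Theorems 2 and 3.** Take patterns, possibly depending on $T$, with $L\le L_T$ and $\theta'$ bounded below. Take the prior of Lemma 5(b), and let $[-n,n]$ contain the supports of its signals. Put

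$$h^5=\frac{\sigma^2\theta'}{B^2f(x)T},\qquad W=[x-nh,x+nh],\qquad m_\gamma(y)=Bh^2\gamma\Big(\frac{y-x}h\Big).$$

For large $T$, (10) holds and all the resulting laws belong to $\mathcal Q$.

Reveal to the statistician the Poisson times, the marks $U_i,U_i'$, the two outer processes, and the whole of every episode that starts in $[-L,T]$. Since $m_\gamma$ vanishes outside $W$, only the responses on these episodes depend on $\gamma$.

In type II we may now let $\eta\to0$ with $T$ fixed. Indeed, the mean response on an episode differs from its value at $\eta=0$ by a function that vanishes at $s=0$ and has Lipschitz constant $O(\eta)$. This function has an extension of $H^1(\mathbb R)$ norm $O(\eta)$. Since $\mathcal Fr\ge\kappa\mathcal F\Lambda_a$, (5) shows that its Cameron–Martin norm is $O(\eta)$. The enlarged experiments therefore converge in total variation, and their Bayes risks converge.

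So let $\eta=0$, and reveal also the processes $\zeta_i'$. The experiment is then no more informative than observing

$$x_i=Q(\operatorname{dist}(U_i,2\mathbb Z)),\qquad m_\gamma(x_i)+\sigma b\,\zeta_i^\circ$$

for all Poisson points in $[-L,T]$, retained or not. Given the $x_i$, this is a Gaussian shift experiment. Its Gram matrix has entries

$$\frac1{\sigma^2b^2}\sum_im_\gamma(x_i)\,m_{\tilde\gamma}(x_i).$$

By the choice of $h$ and $\nu$, their means tend to $\int\gamma\tilde\gamma$. Their variances are $O(1/(\nu T))=o(1)$. The limit is the Gram matrix of (4).

For a fixed finite prior, the Bayes risk is a bounded continuous function of the Gram matrix, because the shifts may be taken to be the columns of its square root. Since $m_\gamma(x)=Bh^2\gamma(0)$ and the tolerance in Lemma 5(b) is arbitrary,

$$\mathcal R_T(\mathcal Q)\ge(C_\star-o(1))\,B^{2/5}\Big(\frac{\sigma^2\theta'}{f(x)T}\Big)^{4/5}.$$

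Fixed patterns with $\theta'$ close to $\theta$ give the lower bound in Theorem 2. Patterns with $L=L_T$ and $\theta'\ge\theta_L/8$, together with Lemma 1, complete the proof of Theorem 3. ∎

**Lower bound in Theorem 4.** Use the same episodes with $L=L_T$, $J=[0,L]$, $h=(\log T/T)^{1/5}$ and $W=[x-h,x+h]$. Fix a smooth $\gamma\in\mathcal G$ supported in $[-1,1]$, with $|\gamma|\le1$ and $\gamma(0)>0$. On the $i$th episode, now put

$$X_t=X_t^{\rm in},\qquad\varepsilon_t=\tfrac12\varepsilon_t^{\rm out}+\kappa\,\zeta_i^\circ\,\gamma(V_t).$$

Here $0<\kappa\le\sigma/2$, and $X^{\rm in}$ is an independent process built like $X^{\rm out}$, with density $f_{\rm in}$.

Assumption H is checked as before. For $|u|\ge a$ the required density exists. The noises at times $0$ and $u$ are correlated only if these times lie in the same episode, so

$$\|G_u^*\|_p\le\kappa^2P_W\|f_{\rm in}\|_p^2\le C\kappa^2h^{2/p-1}.$$

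Since $p\le2$, this is at most $\Delta$ for a small fixed $\kappa$.

Replacing $m=0$ by $m_\gamma$ has the same effect on the data as shifting every $\zeta_i^\circ$ by $Bh^2/\kappa$. The Kullback divergence between the two laws is therefore at most

$$\nu(T+L)\frac{B^2h^4}{2\kappa^2}=O(Th^5/L)=O(1).$$

If the divergence is at most $C$, every test has an error probability of at least $e^{-C}/4$ under one of the two laws [16, Theorem 2.2]. Hence $\mathcal R_T(\mathcal P^*)$ is at least a positive multiple of $h^4$. ∎

### 4.5. An asymptotically minimax estimator

It remains to prove the upper bound in Theorem 2. By Lemma 3, the local noise covariance is asymptotically dominated by that of white noise. We estimate the difference and add it back.

Let $h^5=\sigma^2\theta/(B^2f(x)T)$, so that $B^2h^4=\theta s_T^2$. Take the estimator (9), put $\boldsymbol\varphi=(K_0,\varphi_1,\dots,\varphi_k)$, and let $\Sigma_0$ be the Gram matrix of these functions. Let $\widehat m(x)$ be (1) with kernel $K_0$. Let $\widehat\varepsilon_t$ be the residuals from the least squares line fitted with this kernel, the line being taken as zero if it is not unique.

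Cut $[0,T]$ into $n$ blocks $J_i$ of equal length $q\sim\log^3T$, and put

$$\widehat z_i=\frac1{Bh^2\,Thf(x)}\int_{J_i}\boldsymbol\varphi(V_t)\,\widehat\varepsilon_t\,dt,\qquad\widehat\Sigma=\sum_i\widehat z_i\widehat z_i^{\top}.$$

Let $\Xi=(\Sigma_0-\widehat\Sigma)_+^{1/2}\,\xi$, where $\xi$ is an independent standard normal vector and $(\cdot)_+$ is the positive part of a symmetric matrix. With coordinates numbered from $0$ to $k$, define

$$\widetilde m=\widehat m(x)+Bh^2\Big\{\Xi_0+\psi\Big(\big(\textstyle\sum_i\widehat z_{ij}+\Xi_j\big)_{1\le j\le k}\Big)\Big\}.$$

Averaging over $\xi$ removes the randomization without increasing the risk.

Define $z_i$ like $\widehat z_i$, with $\varepsilon_t$ in place of $\widehat\varepsilon_t$. Consider any sequence of laws in $\mathcal Q$, with $T\to\infty$. Along a subsequence, $\gamma_T\to\gamma\in\mathcal G_0$ locally uniformly and $n\operatorname{Cov}(z_1)\to\Sigma$. Lemma 3(b), applied to linear combinations of the coordinates of $\boldsymbol\varphi$, gives

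$$\Sigma\le\Sigma_0,\qquad\operatorname{Cov}\Big(\sum_iz_i\Big)\to\Sigma.$$

Remove the last $\log^2T$ units of time from each block, obtaining $z_i'$. Since $\int|r_h|\le C$,

$$E\Big|\sum_i(z_i-z_i')\Big|^2+\sum_iE|z_i-z_i'|^2=O(1/\log T).$$

By (M3), the joint characteristic function of $\sum z_i'$ and $\sum z_i'z_i'^{\top}$ differs by $o(1)$ from that for independent copies of the $z_i'$. Lyapunov's condition holds, because

$$nE|z_1'|^{2+\delta}\le Cq^{1+\delta}(Th)^{-\delta/2}\to0.$$

Therefore $\sum z_i$ converges in law to $N(0,\Sigma)$, and $\sum z_iz_i^\top\to\Sigma$ in probability.

In the notation of Lemma 4, the matrix $(S_{j+l})_{j,l=0,1}$ of the normal equations has an invertible limit, and $D_0,D_1=O_P(h^2)$. Hence

$$\frac{\widehat\varepsilon_t-\varepsilon_t}{Bh^2}=\gamma_T(V_t)+y_0+y_1V_t,\qquad y_0,y_1=O_P(1).$$

It follows that $\sum|\widehat z_i-z_i|^2=O_P(q/(Th^2))=o_P(1)$, so $\widehat\Sigma\to\Sigma$ in probability. Thus $\sum z_i+\Xi$ converges in law to $N(0,\Sigma_0)$.

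Since the $\varphi_j$ are contrasts, (8) and Lemma 4 give

$$\sum_i\widehat z_{ij}=\int\varphi_j\gamma+\sum_iz_{ij}+o_P(1)\quad(j\ge1),\qquad\frac{\widehat m(x)-m(x)}{Bh^2}=\int K_0\gamma+\sum_iz_{i0}+o_{L^2}(1).$$

So $(\widetilde m-m(x))/(Bh^2)$ converges in law to the error of (9) under the signal $\gamma$.

Its squares are uniformly integrable. Indeed, $\psi$ is bounded, $|\Xi|\le C|\xi|$, and $\sum z_{i0}$ converges in law with convergence of second moments. The limiting normalized risk is therefore at most $C_\star+\kappa$. The sequence of laws and $\kappa$ were arbitrary, so Theorem 2 is proved. ∎

## 5. Examples

Let $p>2$. For $\Omega=(-\ell/2,\ell/2)$, the clique $(0,\ell/2)$ and (2) give $\omega=\tau=\ell/2$. When $\Gamma$ is a strip, the variance constant of [15] is thus exactly twice the sharp one.

Now let $\Omega=D+(-1/3,1/3)$, where $D\subset\mathbb Z$ is symmetric and contains $0$. Assumption S holds, and

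$$\tau=\tfrac13\sup_PP(0),\qquad\omega=\tfrac13\sup\{\#J_0:\ J_0\subset\mathbb Z,\ J_0-J_0\subset D\}.\tag{11}$$

Here $P(\lambda)=\sum_{n\in D}c_ne^{in\lambda}$ ranges over nonnegative even trigonometric polynomials with $c_0=1$.

For the lower bounds in (11), take $r(u)=\sum c_n(1-3|u-n|)_+$ and $J=J_0+(0,1/3)$. Conversely, an admissible $r$ vanishes on $\frac13\mathbb Z\setminus D$, and $c_n=r(n)$ defines such a polynomial. Poisson summation gives
$$\tfrac13\sum_nc_n=\sum_j\mathcal Fr(6\pi j)\ge\int r.$$
If $J$ is a clique, then $|J\cap(J-u)|=0$ for all $u\notin\Omega$. For almost every $s$, the differences of $J\cap(s+\frac13\mathbb Z)$ therefore lie in $D$. Integrating over $s\in(0,1/3)$ completes the proof of (11).

The condition $\sup_PP(0)=\infty$ is one of the equivalent definitions of a *van der Corput set* (see [10,11]). By Theorem 3, **for these sets $\Omega$, the rate $T^{-4/5}$ fails over $\mathcal P^*$ exactly when the positive elements of $D$ form a van der Corput set.**

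**Three different constants.** Let $D=\{0,\pm1,\pm4\}$. Then $\ell_\Gamma=10/3$, $\tau=\sqrt5/3$ and $\omega=2/3$. Indeed, $P(4\pi/5)\ge0$ forces $P(0)\le\sqrt5$. Equality holds for
$$P(\lambda)=1+\tfrac{\sqrt5-1}5(4\cos\lambda+\cos4\lambda),$$
which is nonnegative at all its critical points $2\pi j/5$, $\pm\pi/3$ and $\pi$. The value $\sqrt5$ is Lovász's number of the pentagon [13].

**Primes.** Let the positive elements of $D$ be the primes. None is divisible by $4$, so $P(0)\le\sum_{j=0}^3P(j\pi/2)=4$. The set $J_0=\{0,2,5,7\}$ then gives $\omega=\tau=4/3$. The optimal rate holds although $\ell_\Gamma=\infty$. Truncating $D$ makes $\ell_\Gamma/\tau$ finite and arbitrarily large.

**Primes minus one.** Let the positive elements of $D$ be the primes minus one. Green [10, Theorem 1.2] proved that there are polynomials $P$ as above, of degree at most $n$, with $P(0)\ge n^\kappa/C$ for absolute constants $\kappa,C>0$. Theorem 3 gives
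$$\mathcal R_T(\mathcal P^*)\ge C^{-1}(\log T)^{4\kappa/5}\,T^{-4/5}$$
for large $T$. Shifting the exceptional lags by one unit thus destroys the optimal rate.

**Cubes.** Let $D=\{n^3:n\in\mathbb Z\}$. The positive cubes form a van der Corput set [11], so $\tau=\infty$. A set $J_0$ with three elements would give a solution of $i^3+j^3=k^3$ in positive integers, which Euler's theorem excludes. So $\omega=2/3$, and

$$\mathcal R_T(\mathcal P)\asymp T^{-4/5},\qquad T^{4/5}\,\mathcal R_T(\mathcal P^*)\to\infty.$$

The two dependence assumptions can therefore have different minimax rates for the same set of lags.
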